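# PRODUCTION PLANNING WITH CONVEX COSTS: A SHORT PROOF OF VEINOTT'S INEQUALITY

Claude

*Autonomous unpublished manuscript*

## PREFACE

### Nonmathematical Summary

A firm must meet known requirements for one product over several periods. Each period has a convex production cost, a convex cost of storage or backlogging, and upper and lower limits on both quantities. Veinott showed in 1963 that if requirements rise and can still be met, there is a best response that cuts production in no period. He also bounded the cuts that may be needed when some of the limits are lowered as well.

This note gives a short proof of his theorem. The idea is easiest to see when the limits stay fixed. Take a best schedule for the old requirements and a best schedule for the new ones. Each extra unit produced in the new schedule either meets an added requirement or makes up for a cut in some other period. List the extra units in order of date, list their uses in order of date, and pair the two lists, first with first.

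Every pair that involves a cut is a shift of production from one period to another. Undo all these shifts in the new schedule, and carry them out in the old one. The two schedules move toward each other, so by convexity their combined cost does not rise. Neither can become cheaper, so both are still best. The repaired new schedule has no cuts.

**Example:** Suppose the schedules below are both optimal, under the same limits.

| Period | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| Old requirements | 2 | 2 | 2 | 2 |
| Old production | 2 | 2 | 2 | 2 |
| New requirements | 2 | 3 | 2 | 3 |
| New production | 4 | 1 | 1 | 4 |

The extra units are made in periods 1, 1, 4, 4. Their uses are, in order, the cut in period 2, the added requirement in period 2, the cut in period 3, and the added requirement in period 4. Undoing the first and third pairs gives the schedule (3, 2, 2, 3), which is optimal for the new requirements and has no cuts.

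## 1. Introduction and Summary

We study the single-product planning model of Veinott [8], in which the total cost is a sum of convex functions of the individual production and inventory levels. His main result, Theorem 1 of [8], compares two feasible problems, the second having larger requirements and smaller limits than the first. It bounds the amount by which optimal production in each period need fall. Any number of parameters may change at once, and the costs need not be differentiable or strictly convex.

We prove that theorem in full, and with a sharper bound: a sum of four terms is replaced by their maximum. (Veinott remarks that his bound can be sharpened, but does not state the improvement.) The proof has two steps. First, a subadditive function of one variable absorbs all the changes in the limits. Second, a formula gives a single exchange of production between two optimal schedules, and this exchange yields both halves of the theorem. There is no iteration or limiting argument, and no use of derivatives, multipliers or network theory. Other choices of the exchange give Veinott's two remaining theorems in a few lines each.

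The proof in [8] repairs one violated inequality at a time. It splits into two cases, compares one-sided derivatives in each, and counts nonzero coordinates to show that the repairs stop. The second half of the theorem is left to a similar argument. Gale and Politof [3] and Granot and Veinott [5] later placed such results in a general theory of substitutes and complements in networks, which rests on decomposing flows into cycles. Vidal, Gribel and Jaillet [9, Theorem 2] prove a related monotonicity theorem for a change in the total requirement, using Lagrange multipliers and repeated transfers. General exchange conditions for monotone optima are developed by Chen and Li [1] and by Galichon, Hsieh and Sylvestre [4]; to apply these one must still produce the exchange.

Several of our ingredients are old. Moving two optima toward each other without raising their combined cost is a standard device; see for instance [4, Theorem 2.2 and Section 2.2.1]. Pairing two lists in order of date is the northwest-corner rule for transportation problems [6]. Our proof of Theorem 2 is the lattice argument of Topkis [7]. What we have not found elsewhere is the treatment of the limits by subadditivity and the closed formula (10) for the exchange.

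Section 2 fixes the notation. The main theorem and its companion for cumulative requirements are proved in Section 3, which is self-contained. Section 4 treats unit changes in integral data.

## 2. Statement of the Problem

Given a production schedule $x=(x_1,\dots,x_n)$ and requirements $r=(r_1,\dots,r_n)$, define the inventories by

$$y_0=0,\qquad y_i=y_{i-1}+x_i-r_i\quad(1\le i\le n). \tag{1}$$

All these quantities may have either sign. A *parameter set* is a vector $p=(-r,\bar x,\underline x,\bar y,\underline y)$ of real numbers. The schedule $x$ is *feasible* for $p$ if

$$\underline x_i\le x_i\le\bar x_i\quad(1\le i\le n),\qquad \underline y_i\le y_i\le\bar y_i\quad(1\le i<n),\qquad y_n=0. \tag{2}$$

It is *optimal* for $p$ if, among feasible schedules, it minimizes

$$g(x,r)=\sum_{i=1}^n c_i(x_i)+\sum_{i=1}^{n-1}h_i(y_i). \tag{3}$$

We compare two parameter sets $p$ and $p'$ with the same cost functions, and primes always refer to $p'$. Each $c_i$ and $h_i$ is convex and continuous on an interval containing both ranges of its variable. We call $p$ *feasible* if it has a feasible schedule. By compactness it then has an optimal one.

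Inequalities and maxima of vectors are taken coordinatewise. We write $z^+=\max(z,0)$ and $z^-=\max(-z,0)$. The phrase "between $a$ and $b$" includes the endpoints and allows either order.

## 3. The Basic Inequalities

For a vector $z=(z_1,\dots,z_{n-1})$, let $m(z)$ be the $n$-vector with $m(z)_i=\max_{j\ge i}z_j$ for $i<n$ and $m(z)_n=0$.

**Theorem 1**

*Let $p$ and $p'$ be feasible parameter sets with $p'\le p$, and put*

$$b=\max\{m(\bar y-\bar y'),\ m(\underline y-\underline y')\},\qquad s=\max\{\bar x-\bar x',\ \underline x-\underline x',\ b\}.$$

*For every $x$ optimal for $p$ there is an $x'$ optimal for $p'$, and for every $x'$ optimal for $p'$ there is an $x$ optimal for $p$, such that*

$$x'-x\ge -s. \tag{4}$$

Since $s$ is the maximum of four nonnegative vectors, (4) implies Veinott's inequality

$$x'-x\ge-(\bar x-\bar x')-(\underline x-\underline x')-m(\bar y-\bar y')-m(\underline y-\underline y'). \tag{5}$$

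The qualitative rules of [8] also follow. Suppose that optimal schedules are unique and that feasibility is retained. Raising requirements then lowers no $x_i$. Lowering a production limit in period $k$ lowers no $x_i$ with $i\ne k$, and so cannot raise $x_k$, since total production is fixed. Lowering a storage limit in period $k$ lowers no $x_i$ with $i>k$. It also raises no $x_i$ with $i\le k$, as one sees by reversing the order of the periods, which turns $y_i$ into $-y_{n-i}$.

For the proof we define, for $\sigma\ge0$,

$$\varphi(z,\sigma)=\min(z^+,\,z+\sigma).$$

Thus $\varphi$ leaves a positive $z$ alone, and moves a negative $z$ up by $\sigma$, stopping at zero. It is nondecreasing in both arguments, and

$$\varphi(z_1+z_2,\sigma)\le\varphi(z_1,\sigma)+\varphi(z_2,\sigma). \tag{6}$$

Indeed, the right side is either $z_1^++z_2^+$, which is at least $(z_1+z_2)^+$, or else is at least $z_1+z_2+\sigma$.

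The following lemma says that $\varphi$ measures how much two optimal schedules can safely exchange. It assumes nothing about how $r$ and $r'$ compare.

**Lemma 1**

*Let $x$ and $x'$ be optimal for $p$ and $p'$. Suppose that in passing from $p$ to $p'$ no limit rises, each limit on $x_i$ falls by at most $\alpha_i$, and each limit on $y_i$ falls by at most $\beta_i$. Put $e_0=e_n=0$ and*

$$d_i=\varphi(x_i'-x_i,\alpha_i)\quad(1\le i\le n),\qquad e_i=\varphi(y_i'-y_i,\beta_i)\quad(1\le i<n). \tag{7}$$

*If $W_i$ is between $0$ and $e_i$ for $0\le i\le n$, and $w_i=W_i-W_{i-1}$ is between $0$ and $d_i$ for $1\le i\le n$, then $x+w$ is optimal for $p$ and $x'-w$ is optimal for $p'$.*

**Proof:**

Since $W_0=W_n=0$, the two new schedules have inventories $y_i+W_i$ and $y_i'-W_i$, and both end with zero inventory.

Consider any one of the production or inventory variables. Let $v,v'$ be its two values, $[\underline v,\bar v]$ and $[\underline v',\bar v']$ its two ranges, and $f$ its cost function. Let $t$ be the corresponding $w_i$ or $W_i$, and $\sigma$ the corresponding $\alpha_i$ or $\beta_i$. If $t>0$, then $t\le v'-v$, so $v+t$ and $v'-t$ lie in $[v,v']\subseteq[\underline v,\bar v']$, which is inside both ranges. If $t<0$, then $t\ge v'-v+\sigma$, so

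$$\underline v\le v'+\sigma\le v+t\le\bar v,\qquad \underline v'\le v'-t\le v-\sigma\le\bar v'.$$

Hence both new schedules are feasible. Moreover $t=\theta(v'-v)$ for some $\theta\in[0,1]$, so convexity gives $f(v+t)+f(v'-t)\le f(v)+f(v')$. Summing over the variables,

$$g(x+w,r)+g(x'-w,r')\le g(x,r)+g(x',r').$$

Each term on the right is a minimum, so each term on the left is too. ∎

**Proof of Theorem 1:**

Let $x$ and $x'$ be any optimal schedules for $p$ and $p'$, and define $d,e$ by (7) with $\alpha=s$ and $\beta=b$. Because $r'\ge r$, we have $y_i'-y_i\le(y_{i-1}'-y_{i-1})+(x_i'-x_i)$. Apply $\varphi(\cdot,b_i)$ and use (6). Since $b$ is nonincreasing and $b\le s$, we obtain

$$e_i\le e_{i-1}+d_i\qquad(1\le i\le n). \tag{8}$$

For $0\le i\le n$ put $A_i=d_1^++\dots+d_i^+$ and $B_i=A_i-e_i$. Then (8) says that $B_i-B_{i-1}\ge d_i^-$, so the intervals $[B_{i-1},\,B_{i-1}+d_i^-]$ do not overlap. Let $F(t)$ be the length of the part of their union lying to the left of $t$. Then

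$$F(t')-F(t)\ \text{ is between }0\text{ and }t'-t,\qquad F(B_i)-F(B_{i-1})=d_i^-. \tag{9}$$

Define

$$W_i=F(A_i)-F(B_i). \tag{10}$$

By (9), $W_i$ is between $0$ and $e_i$, and

$$w_i=W_i-W_{i-1}=F(A_i)-F(A_{i-1})-d_i^-.$$

This lies in $[0,d_i]$ if $d_i\ge0$, and equals $d_i$ if $d_i<0$. By Lemma 1, $x+w$ is optimal for $p$ and $x'-w$ is optimal for $p'$. Finally $w_i\le d_i\le x_i'-x_i+s_i$, so both of the pairs $(x,\ x'-w)$ and $(x+w,\ x')$ satisfy (4). ∎

Formula (10) is the pairing described in the Preface. The $A_i$ count the extra units, the $B_i$ count their uses, and $F(t)$ counts the cuts among the first $t$ uses. In network language, (8) says that $(d,e)$ is a flow meeting nonnegative demands, and (10) writes down the circulating part of a decomposition of that flow into paths and cycles.

**Remark.** For (5) it is enough that each cost function be convex on each of its two ranges separately. Run the same proof with $b=m(\bar y-\bar y')+m(\underline y-\underline y')$ and with $-s$ equal to the right side of (5). In Lemma 1 we then have $\sigma\ge(\bar v-\bar v')+(\underline v-\underline v')$. If $t>0$, convexity is used inside a single range. If $t<0$, then $\bar v-\underline v'\ge v-v'>\sigma$, whence $\bar v'>\underline v$. The two ranges then overlap in an interval of positive length, so $f$ is convex on their union.

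For the second inequality, write $X_i=x_1+\dots+x_i$ and $R_i=r_1+\dots+r_i$, with $X_0=R_0=0$.

**Theorem 2**

*Let $p$ and $p'$ be feasible parameter sets with the same limits and with $R'\ge R$. For every $x$ optimal for $p$ there is an $x'$ optimal for $p'$, and for every $x'$ optimal for $p'$ there is an $x$ optimal for $p$, such that $X'\ge X$.*

**Proof:**

Take any optimal $x,x'$, and let $\alpha=\beta=0$. Then $d_i=x_i'-x_i$ and $e_i=y_i'-y_i\le X_i'-X_i$. Put $W_i=\min(X_i'-X_i,0)$. This is between $0$ and $e_i$. Its increment $w_i$ is between $0$ and $d_i$, because $\min(\cdot,0)$ has the first property in (9). By Lemma 1, the schedules with cumulative production $\min(X,X')$ and $\max(X,X')$ are optimal for $p$ and $p'$ respectively. ∎

## 4. Unit Changes in the Parameters

The computational procedure of [8] changes one parameter by one unit at a time. It relies on the theorem below, in which $u_i$ denotes the $i$th unit vector, and on the following assumption.

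**P:** Each $c_i$ and $h_i$ is piecewise linear, with integral breakpoints.

Here we use one outside result: a feasible minimum-cost flow problem with linear costs, integral supplies and finite integral bounds has an integral optimal flow [2]. Equations (1) are flow conservation equations, and under P each variable can be split into parallel arcs with linear costs. Hence, under P, every feasible integral parameter set has an integral optimal schedule.

**Theorem 3**

*Assume P. Let $p$ and $p'$ be feasible and integral, and let $p-p'$ be a unit vector. Given an integral optimal schedule for either parameter set, there is one for the other such that the pair $x,x'$ has the following property.*

*(a) If the storage limits agree, then $(x'-x)+(\bar x-\bar x')+(\underline x-\underline x')$ is a unit vector.*

*(b) If a limit on $y_k$ is the parameter that changes, then $x'-x$ is either $0$ or $u_j-u_i$ with $i\le k<j$.*

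**Proof:**

Start with any integral optimal $x$ and $x'$. It suffices to find an integral $w$ as in Lemma 1 for which $x'-x-w$ has the form claimed for $x'-x$.

(a) Here $s=(\bar x-\bar x')+(\underline x-\underline x')$. The $w$ given by (10) is integral, because $\varphi$ and $F$ take integers to integers. Thus $x'-x-w+s$ is a nonnegative integral vector. Its coordinates sum to $R_n'-R_n+\sum_i s_i=1$, so it is a unit vector.

(b) Take $\beta_k=1$, and let all other $\alpha$'s and $\beta$'s be zero. Put $\Delta_t=y_t'-y_t$, so that $d_t=x'_t-x_t=\Delta_t-\Delta_{t-1}$. If $\Delta_k\ge0$, take $W=\Delta$, which gives $x'-x-w=0$.

Otherwise let $i,\dots,j-1$ be the longest run of consecutive indices containing $k$ on which $\Delta_t<0$. Since $\Delta_0=\Delta_n=0$, we have $1\le i\le k<j\le n$, and also $d_i\le-1$ and $d_j\ge1$. Let $W_t=\Delta_t+1$ on the run and $W_t=\Delta_t$ elsewhere. Then $W_k=e_k$, every other $W_t$ is between $0$ and $e_t=\Delta_t$, and $w=d+u_i-u_j$. So Lemma 1 applies, and $x'-x-w=u_j-u_i$. ∎
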